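# Symmetric Tridiagonal Inverse Quadratic Eigenvector Problems with Four Mode Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which four vectors can be eigenvectors, for four distinct but unspecified eigenvalues, of a pencil $Q(\lambda)=\lambda^2I+\lambda C+K$ with $C$ and $K$ symmetric tridiagonal of order $n\ge2$. We show that four generic vectors belong to exactly $n-1$ complex pencils, up to an affine change of $\lambda$. These pencils and the missing eigenvalues are given explicitly by the eigenpairs of one matrix of order $n-1$. For generic self-conjugate data we determine which solutions are real and which are physical. All $n-1$ can be physical, and for $n\ge4$ every number from $0$ to $n-1$ occurs on an open set of data. For a generic pencil of order $n\ge3$, a fifth eigenvector singles out the true solution. For a lightly damped chain satisfying explicit nondegeneracy conditions, two complex modes suffice.

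**Keywords.** Quadratic pencil, symmetric tridiagonal matrix, inverse eigenvector problem, mode shape, cross ratio.

**AMS subject classifications.** 15A22, 15A29, 65F18, 14N15

## 1 Introduction

The free motion of $n\ge2$ unit masses, joined in a row and to the ground by springs and dampers, obeys $\ddot u+C\dot u+Ku=0$. Its modes are the eigenpairs of the pencil

$$Q(\lambda)=\lambda^2I+\lambda C+K, \tag{1}$$

where $C$ and $K$ are symmetric and tridiagonal, with

$$C_{ii}=a_i,\quad K_{ii}=c_i,\qquad C_{e,e+1}=-b_e,\quad K_{e,e+1}=-d_e. \tag{2}$$

We allow complex entries. The pencil is *physical* if it is real, all $b_e$ and $d_e$ are positive, and $C$ and $K$ have nonnegative row sums. These are the sign and diagonal dominance conditions of [1].

Bai [1] studied the construction of (1) from four eigenpairs. This gives $4n$ linear equations for $4n-2$ unknowns, so the data must satisfy compatibility conditions. It is natural to ask whether these conditions restrict the mode shapes at all, or whether they only tell us what the eigenvalues must be. We therefore remove the eigenvalues from the data.

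**Problem M.** Given nonzero vectors $X=(x^1,x^2,x^3,x^4)$ in $\mathbb C^n$, find a pencil (1)–(2) and distinct numbers $\lambda_1,\dots,\lambda_4$ such that $Q(\lambda_j)x^j=0$ for all $j$.

One ambiguity is unavoidable. For $s\ne0$, the pencil $s^{-2}Q(s\lambda+\sigma)$ has the same eigenvectors as $Q$. This substitution acts by

$$C\mapsto \frac{C+2\sigma I}{s},\qquad K\mapsto\frac{K+\sigma C+\sigma^2I}{s^2},\qquad \lambda_j\mapsto\frac{\lambda_j-\sigma}{s}. \tag{3}$$

Solutions related by (3) are *equivalent*, and we count their *classes*. A class depends on $4n-4$ parameters, and so do four vectors up to scale. This balance has no undamped counterpart, since two eigenvectors of a symmetric matrix for distinct eigenvalues must be orthogonal.

Inverse problems for chains have a large literature; see [7]. Ram and Elhay [12] constructed (1) from two spectra and showed that, for distinct eigenvalues, there are at most $2^n(2n-3)!/(n-2)!$ solutions. Chu, Del Buono and Yu [4] treated physical solvability from two eigenpairs. Rakshit and Khare [11] gave solvability conditions for general linear structures, and Parlett, Dopico and Ferreira [10] reconstructed tridiagonal matrices from a few eigenvectors. In these works and in [1], the eigenvalues are prescribed.

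Closer to Problem M are two constructions for other chain models in which one eigenvalue is missing. Burak and Ram [3] used one frequency, two shapes and a static deflection of an undamped chain, and were led to a generalized eigenvalue problem. Bai [2] used two eigenvalues and three eigenvectors of a damped chain. To our knowledge, neither the solvability of Problem M nor its number of solutions has been determined.

We show that Problem M contains a classical problem of projective geometry, that of finding the lines which meet four $(m-1)$-planes in $\mathbb P^{2m-1}$. For general planes there are $m$ such lines, and they correspond to the eigenvectors of a matrix cross ratio; see [5, 13]. We borrow this idea. The classical count does not settle our problem, because our planes are special and a line meeting them need not come from a monic pencil. It also gives no information on physical realizability. We address these points with an explicit family of mode shapes whose solutions have signs governed by a permutation.

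We write $m=n-1$, $\imath=\sqrt{-1}$ and $\mathbf 1=(1,\dots,1)^T$. The transpose is taken without conjugation. For the symbols $\lambda,\rho,M,T$, a double subscript denotes a difference, as in $\lambda_{jk}=\lambda_j-\lambda_k$. *Generic* means outside a proper algebraic subset.

Section 2 reduces Problem M to a matrix eigenvalue problem, and Section 3 counts the solutions. Section 4 treats real and physical solutions. Section 5 gives two ways of recognizing the pencil that produced the data. An example and some remarks follow in Sections 6 and 7.

## 2 Problem Reformulation

Suppose that the $x^j$ have no zero entries, and put $r^j_e=x^j_{e+1}/x^j_e$ for $1\le e\le m$. Define $M_j\in\mathbb C^{n\times m}$ by

$$(M_jw)_i=\frac{w_{i-1}}{r^j_{i-1}}+r^j_iw_i,$$

where terms containing $w_0$ or $w_n$ are omitted. After its $i$th row is divided by $x^j_i$, the equation $Q(\lambda_j)x^j=0$ becomes

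$$\lambda_j^2\mathbf 1+\lambda_ja+c=M_jw^j,\qquad w^j:=\lambda_jb+d. \tag{4}$$

Define $P\in\mathbb R^{m\times n}$ by $(Pz)_e=z_{e+1}-z_1$, so that $\ker P=\mathbb C\mathbf 1$. Let $T_j=PM_j$.

**Lemma 2.1** *For $j\ne k$,*

$$\det T_{jk}=\frac{(x^j)^Tx^k}{x^j_nx^k_n}\prod_{e=1}^m(r^k_e-r^j_e).$$

**Proof:** Put $y_i=x^j_ix^k_i$ and $D=\operatorname{diag}(y)$. Let $N\in\mathbb R^{n\times m}$ have $N_{ee}=1$, $N_{e+1,e}=-1$ and zeros elsewhere. Since $r^j_er^k_e=y_{e+1}/y_e$, we have

$$M_{jk}=D^{-1}N\operatorname{diag}\big((r^j_e-r^k_e)y_e\big).$$

Also $P=UN^T$, where $U$ is triangular with diagonal entries $-1$. All maximal minors of $N$ are $\pm1$, so the Cauchy–Binet formula gives $\det(N^TD^{-1}N)=\sum_i y_i/\prod_i y_i$. Multiplying the three determinants proves the formula. □

We call $X$ *regular* if it has no zero entries and

$$(x^j)^Tx^k\ne0,\qquad r^j_e\ne r^k_e\qquad(j=1,2;\ k=3,4;\ 1\le e\le m).$$

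For regular $X$, Lemma 2.1 allows us to define the nonsingular matrix

$$R=T_{14}^{-1}T_{24}T_{23}^{-1}T_{13}. \tag{5}$$

It depends on the mode shapes alone. To an eigenpair $(t,w)$ of $R$ we attach

$$\begin{aligned}
v&=T_{23}^{-1}T_{13}w,\\
\xi&=(r^1_1-r^3_1)w_1-(r^2_1-r^3_1)v_1,\\
\eta&=(r^1_1-r^4_1)w_1-t^{-1}(r^2_1-r^4_1)v_1.
\end{aligned} \tag{6}$$

We call $w$ *proper* if $(1-t)\,\xi\eta\,(\xi-\eta)(\xi-t\eta)\ne0$.

**Theorem 2.2** *Let $X$ be regular.*

(1) *Fix distinct numbers $\lambda_1,\dots,\lambda_4$, with cross ratio*

$$t=\frac{\lambda_{13}\lambda_{24}}{\lambda_{14}\lambda_{23}}. \tag{7}$$

*The pencils with eigenpairs $(\lambda_j,x^j)$ correspond one-to-one to the eigenvectors $w$ of $R$ that have eigenvalue $t$ and satisfy $\xi=\lambda_{31}$ and $\eta=\lambda_{41}$.*

(2) *The classes of solutions of Problem M correspond one-to-one to the proper eigenvectors of $R$, taken up to scale. The class belonging to $(t,w)$ is represented by*

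$$\begin{gathered}
\lambda_1=0,\qquad\lambda_2=\frac{(1-t)\xi\eta}{\xi-t\eta},\qquad\lambda_3=\xi,\qquad\lambda_4=\eta,\\
b=\frac{\xi-\eta}{\xi-t\eta}\,v-w,\qquad d=\lambda_2w,\\
c=M_1d,\qquad a=\frac{M_2(\lambda_2b+d)-c}{\lambda_2}-\lambda_2\mathbf 1.
\end{gathered} \tag{8}$$

**Proof:** (1) Choosing $b,d$ is the same as choosing $w^1,w^2$. Equations (4) for $j=1,2$ then determine $a,c$. For an affine function $f$ and a monic quadratic $q$,

$$\begin{aligned}
\lambda_{12}f(\lambda_k)&=\lambda_{1k}f(\lambda_2)-\lambda_{2k}f(\lambda_1),\\
\lambda_{12}q(\lambda_k)&=\lambda_{1k}q(\lambda_2)-\lambda_{2k}q(\lambda_1)+\lambda_{12}\lambda_{1k}\lambda_{2k}.
\end{aligned}$$

Apply these identities to the entries of $\lambda b+d$ and of $\lambda^2\mathbf 1+\lambda a+c$. The remaining equations in (4) become

$$\lambda_{2k}M_{1k}w^1-\lambda_{1k}M_{2k}w^2=\lambda_{12}\lambda_{1k}\lambda_{2k}\mathbf 1,\qquad k=3,4.$$

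In the variables

$$w=\frac{w^1}{\lambda_{21}},\qquad v=\frac{\lambda_{13}}{\lambda_{23}}\,\frac{w^2}{\lambda_{21}}, \tag{9}$$

they read

$$M_{13}w-M_{23}v=\lambda_{31}\mathbf 1,\qquad M_{14}w-t^{-1}M_{24}v=\lambda_{41}\mathbf 1. \tag{10}$$

Two vectors are equal if and only if they have the same image under $P$ and the same first entry. Applying $P$ to (10) gives $v=T_{23}^{-1}T_{13}w$ and $Rw=tw$. The first entries give $\xi=\lambda_{31}$ and $\eta=\lambda_{41}$, which forces $w\ne0$. This proves (1).

(2) For a solution, the distinctness of the $\lambda_j$ gives $t\ne1$ and $\xi\eta(\xi-\eta)\ne0$. Equation (7) can be written as

$$\lambda_{21}(\xi-t\eta)=(1-t)\xi\eta.$$

Hence $w$ is proper, and $w$ and $\lambda_1$ determine the whole solution. By (9), the substitution (3) replaces $w$ by $w/s$, and $\sigma$ moves $\lambda_1$ freely. So two solutions are equivalent exactly when their vectors $w$ are proportional.

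Conversely, let $w$ be proper and define the $\lambda_j$ by (8). Then $\lambda_2\ne0$ and

$$\lambda_2-\xi=\frac{\xi(\eta-\xi)}{\xi-t\eta},\qquad\lambda_2-\eta=\frac{t\eta(\eta-\xi)}{\xi-t\eta}.$$

Thus the $\lambda_j$ are distinct and have cross ratio $t$. Part (1) supplies a solution, and (9) and (4) give its coefficients. □

**Remark 2.3** Modulo multiples of $I$, the symmetric tridiagonal matrices form a space of dimension $2m$. Those having $x^j$ as an eigenvector form a subspace of dimension $m$, the graph of $T_j$. The line $\lambda C+K$ must meet these four subspaces. This is the geometric problem mentioned in the introduction.

We call $X$ *simple* if it is regular and $R$ has $m$ distinct eigenvalues, all with proper eigenvectors. Equivalently, $X$ is regular and has $m$ classes with distinct cross ratios. In that case there are no further classes. Simple data form an open set, on which the representatives (8) can locally be chosen continuously.

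## 3 Solvability from Four Generic Vectors

We first construct simple data whose solutions can all be described. For $\theta\in\mathbb R^m$, define $S\in\mathbb R^{m\times m}$ by

$$(Su)_e=\theta_eu_e+u_{e+1}-u_1,\qquad u_n:=0.$$

The equation $Su=\tau u$ is the recurrence

$$u_{e+1}=u_1+(\tau-\theta_e)u_e,\qquad1\le e\le m. \tag{11}$$

Thus every eigenvector has $u_1\ne0$, and we normalize it by $u_1=1$.

Fix distinct nonzero numbers $\rho_1,\dots,\rho_4$. For small $\varepsilon>0$, define $X_\varepsilon$ by

$$x^j_1=1,\qquad r^j_e=\frac{\varepsilon\rho_j}{1+\varepsilon^2\theta_e\rho_j^2}.$$

**Lemma 3.1** *Suppose that $S$ has $m$ distinct eigenvalues, with eigenvectors $u^1,\dots,u^m$. Then $X_\varepsilon$ is simple for small $\varepsilon>0$. Its $k$th class has representatives such that, as $\varepsilon\to0$,*

$$\lambda_j\to0,\quad a\to0,\quad d\to0,\quad b\to u^k,\quad c\to(0,u^k_1,\dots,u^k_m)^T.$$

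**Proof:** We have $(T_jw)_e=w_e/r^j_e+r^j_{e+1}w_{e+1}-r^j_1w_1$. Therefore $\varepsilon T_j=\rho_j^{-1}I+\varepsilon^2\rho_jS+O(\varepsilon^4)$, and

$$\varepsilon T_{jl}=(\rho_j^{-1}-\rho_l^{-1})(I-\varepsilon^2\rho_j\rho_lS)+O(\varepsilon^4).$$

So $X_\varepsilon$ is regular by Lemma 2.1, and

$$R=t_0\big(I-\varepsilon^2\rho_{12}\rho_{34}S\big)+O(\varepsilon^4),\qquad t_0=\frac{\rho_{13}\rho_{24}}{\rho_{14}\rho_{23}}\notin\{0,1\}.$$

Since $S$ has simple spectrum, so does $R$. Writing $u=u^k$, the $k$th eigenpair of $R$ satisfies $t=t_0+O(\varepsilon^2)$ and $w=u+O(\varepsilon^2)$.

Put $\gamma=\rho_{21}/\rho_1$. From (6),

$$v=\frac{\rho_2\rho_{13}}{\rho_1\rho_{23}}u+O(\varepsilon^2),\qquad \xi=\varepsilon\gamma\rho_{31}+O(\varepsilon^3),\qquad\eta=\varepsilon\gamma\rho_{41}+O(\varepsilon^3).$$

It follows that $\xi-t\eta=\varepsilon\gamma\rho_{13}\rho_{34}/\rho_{23}+O(\varepsilon^3)$. Hence $w$ is proper, and (8) gives

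$$\lambda_j=\varepsilon\gamma\rho_{j1}+O(\varepsilon^3),\qquad b=\gamma u+O(\varepsilon^2),\qquad d=\varepsilon\gamma^2\rho_1u+O(\varepsilon^3).$$

Now apply (3) with $s=\gamma$ and $\sigma=-\varepsilon\gamma\rho_1$. The new representative has

$$\lambda_j=\varepsilon\rho_j+O(\varepsilon^3),\qquad b=u+O(\varepsilon^2),\qquad d=O(\varepsilon^3).$$

For this representative, the $i$th entry on the right of (4) is $u_{i-1}+O(\varepsilon^2)$, where $u_0=0$. Subtracting the equations for $j=1,2$ gives $a=O(\varepsilon)$. Then $c_i=u_{i-1}+O(\varepsilon^2)$. □

**Lemma 3.2** *Let $\pi$ be a permutation of $\{1,\dots,m\}$ and let $\theta_e=5\pi(e)$. Then $S$ has distinct real eigenvalues $\tau_k$ with $|\tau_k-\theta_k|\le2$. The eigenvector $u=u^k$ has no zero entry, and*

$$\begin{aligned}
\operatorname{sgn}u_{e+1}&=\operatorname{sgn}(\theta_k-\theta_e)\operatorname{sgn}u_e&&(e<k),\\
\operatorname{sgn}u_e&=\operatorname{sgn}(\theta_e-\theta_k)&&(e>k).
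\end{aligned}$$

*If $n\ge3$, then $u_2\ne1$.*

**Proof:** The Gershgorin discs of $S$ lie in the disjoint discs $|z-\theta_e|\le2$. Each of these contains exactly one eigenvalue, which must be real. For $e\ne k$, the number $\tau_k-\theta_e$ has modulus at least $3$ and the sign of $\theta_k-\theta_e$.

For $e<k$, use (11) forwards from $u_1=1$. If $|u_e|\ge1$, then $|u_{e+1}|\ge2$, with the stated sign.

For $e>k$, use (11) backwards from $u_n=0$, in the form $u_e=(1-u_{e+1})/(\theta_e-\tau_k)$. If $|u_{e+1}|\le1/2$, then $0<|u_e|\le1/2$, again with the stated sign.

In particular, for $n\ge3$ either $|u_2|\ge2$ or $|u_2|\le1/2$. □

To pass from an example to generic data we use two standard facts [9]. By Chevalley's theorem, a set defined by polynomial equations, logical connectives and quantifiers over $\mathbb C$ is constructible. If a constructible subset of an irreducible variety has an interior point in the Euclidean topology, then its complement lies in a proper subvariety.

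**Theorem 3.3** *For $n\ge2$, a generic quadruple $X$ has the following properties.*

(1) *It is simple, so Problem M has exactly $n-1$ classes of solutions. Their vectors $b$ have no zero entry and are pairwise nonproportional.*

(2) *In every solution, $\lambda_1,\dots,\lambda_4$ are algebraically simple eigenvalues.*

(3) *If $(Q,\lambda_j)$ and $(Q',\lambda_j')$ are inequivalent solutions, then no nonzero $y$ satisfies $Q(\mu)y=Q'(\mu')y=0$ with $\mu\notin\{\lambda_j\}$ and $\mu'\notin\{\lambda_j'\}$.*

*The set $\mathcal U$ of all quadruples with these properties is open in the Euclidean topology.*

**Proof:** Properties (1) and (2) persist under small changes of $X$. To see that (3) persists too, suppose that it fails along a sequence tending to $X\in\mathcal U$. Choose the representatives continuously and take $\|y\|=1$. The eigenvalues are bounded because the pencils are monic, so a subsequence of $(y,\mu,\mu')$ converges. By (2), the limits of $\mu$ and $\mu'$ remain outside the respective lists. This contradicts (3) at $X$. Hence $\mathcal U$ is open.

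The set $\mathcal U$ is also constructible, so it suffices to show that it is nonempty. Take $\theta$ as in Lemma 3.2. By the two lemmas, $X_\varepsilon$ satisfies (1) for small $\varepsilon$. For $n=2$, properties (2) and (3) are then automatic. Let $n\ge3$.

By Lemma 3.1, the $k$th pencil tends to the tridiagonal pencil $\widehat Q_k$ with diagonal entries $\lambda^2+u_{i-1}$ and off-diagonal entries $-\lambda u_e$. Here $u=u^k$, $u_0=0$ and $u_1=1$. Let $D_i$ be its principal minor on rows $i,\dots,n$, with $D_{n+1}=1$. Expanding twice gives

$$\det\widehat Q_k=\lambda^2(D_2-D_3)=\lambda^4(D_3-u_2^2D_4).$$

At $\lambda=0$ the last factor equals $(1-u_2)u_2\cdots u_m\ne0$. Thus exactly four eigenvalues tend to zero, and these are the distinct numbers $\lambda_j$. This proves (2) and shows that the other eigenvalues stay away from zero.

If (3) failed for arbitrarily small $\varepsilon$, a limit would give

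$$\widehat Q_k(\mu)y=\widehat Q_l(\mu')y=0,\qquad k\ne l,\quad y\ne0,\quad\mu\mu'\ne0.$$

The off-diagonal entries of these tridiagonal matrices are nonzero. So $y_1\ne0$, and we take $y_1=1$. The first rows give $\mu=y_2=\mu'$. The second rows then give $u^k_2y_3=\mu^2=u^l_2y_3$, whence $u_2^k=u_2^l$. But $u^k_2=1+\tau_k-\theta_1$ by (11), and $\tau_k\ne\tau_l$. Therefore $X_\varepsilon\in\mathcal U$ for small $\varepsilon$. □

The compatibility conditions of [1] thus place no restriction on generic mode shapes, as long as complex pencils are allowed. They determine the four eigenvalues, up to an affine map and a choice among $n-1$ possibilities.

## 4 Real and Physical Solutions

We call $X$ *self-conjugate* if $\overline{x^j}=x^{j'}$, where $j\mapsto j'$ is the identity, the transposition $(3\,4)$, or the product $(1\,2)(3\,4)$. These cases correspond to Problems A1, A2 and A3 of [1], and we call them types A1, A2 and A3. The data of each type form a real form of $\mathbb C^{4n}$. Hence Theorem 3.3 applies to almost all data of each type.

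A solution is *real* if $C$ and $K$ are real and $\overline{\lambda_j}=\lambda_{j'}$. It is *physical* if, in addition, its pencil is physical. A class is real or physical if it contains such a solution. Note that the cross ratio $t$ and the direction of $b$ are unchanged by (3).

**Theorem 4.1** *Let $X$ be simple and self-conjugate.*

(1) *The class belonging to an eigenvalue $t$ of $R$ is real if and only if $t\in\mathbb R$ (types A1 and A3) or $|t|=1$ (type A2).*

(2) *The number of real classes is congruent to $n-1$ modulo $2$. In particular, a real solution exists if $n$ is even.*

(3) *A real class is physical if and only if the vector $b$ in (8) satisfies $b_1\ne0$ and $b_e/b_1>0$ for all $e$.*

**Proof:** The map $(C,K,\lambda_j)\mapsto(\overline C,\overline K,\overline{\lambda_{j'}})$ induces an involution on the classes, and it fixes every real class.

Conversely, suppose that a class is fixed, and take a solution in it. Then some map $\phi(z)=\alpha\bar z+\beta$ sends $\lambda_{j'}$ to $\lambda_j$ for all $j$. The affine map $\phi\circ\phi$ fixes four points, so it is the identity. Hence $\phi$ is the reflection in a line. Use (3) to move this line to the real axis. The solution and its conjugate are now equivalent and have the same $\lambda_j$, so they coincide. Thus the class is real.

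By (7), the involution replaces $t$ by $\bar t$ in types A1 and A3, and by $1/\bar t$ in type A2. Distinct classes have distinct $t$, so (1) follows. The nonreal classes occur in pairs, which gives (2).

The condition in (3) is clearly necessary. If it holds, take a real representative and use $s=\pm1$ to make $b>0$. For large real $\sigma$, the vectors

$$d+\sigma b,\qquad(C+2\sigma I)\mathbf 1,\qquad(K+\sigma C+\sigma^2I)\mathbf 1$$

are positive. So $Q(\lambda+\sigma)$ is physical. □

One might hope that positivity selects a single class, as it selects a single eigenvector in Perron–Frobenius theory. The next theorem shows that it does not.

**Theorem 4.2** *Fix any of the three types. Each of the following holds on a nonempty open set of simple data of that type.*

(1) *For $n\ge2$: all $n-1$ classes are physical.*

(2) *For $n\ge4$ and any given $p\in\{0,\dots,n-1\}$: all classes are real and exactly $p$ are physical.*

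(3) *For odd $n\ge3$: no class is real.*

**Proof:** Choose the $\rho_j$ with $\overline{\rho_j}=\rho_{j'}$, so that $X_\varepsilon$ has the given type. Take $\theta$ as in Lemma 3.2, take $\varepsilon$ small, and let $X$ be self-conjugate and close to $X_\varepsilon$. The vectors $b/b_1$ of its classes are then close to the distinct real vectors $u^1,\dots,u^m$. The involution above conjugates $b/b_1$, so it fixes every class. Hence all classes are real.

By Theorem 4.1, the $k$th class is physical exactly when $u^k>0$. By Lemma 3.2, this means that

$$\pi(e)<\pi(k)\ \text{ for } e<k,\qquad\pi(e)>\pi(k)\ \text{ for } e>k. \tag{12}$$

The identity permutation satisfies (12) for every $k$. This proves (1) and the case $p=m$ of (2).

For $p\le m-2$, let $\pi$ have the values $1,\dots,p,m,m-1,\dots,p+1$. Then (12) holds exactly for $k\le p$.

For $p=m-1$ and $m\ge3$, let $\pi$ have the values $2,3,\dots,m,1$. The vectors $u^1,\dots,u^{m-1}$ have sign pattern $(+,\dots,+,-)$, while $u^m_2<0$. Now reverse the sign of the last entry of all four $x^j$. This preserves regularity, and it changes each solution only by reversing the signs of $b_m$ and $d_m$. The new data are simple and have exactly $m-1$ physical classes. This completes (2).

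For (3), take $\theta=0$. By (11), the eigenvalues of $S$ are the roots of $1+\tau+\dots+\tau^{n-1}$. They are distinct, and they are nonreal when $n$ is odd. By Lemma 3.1, every class of data near $X_\varepsilon$ has $b_2/b_1$ close to one of the nonreal numbers $1+\tau$. So no class is real. □

## 5 Identification of the True Pencil

Suppose now that the vectors are eigenvectors of an unknown pencil. We first show that one more vector generically identifies its class, whichever eigenvectors are measured.

**Theorem 5.1** *Let $n\ge3$. A generic pencil $Q$ of the form (1)–(2) has $2n$ simple eigenvalues and the following properties.*

(1) *For eigenvectors belonging to any four of its eigenvalues, Problem M has exactly $n-1$ classes of solutions.*

(2) *Take eigenvectors belonging to any five of its eigenvalues. Every pencil of the form (1)–(2) that has these five eigenvectors, for five distinct eigenvalues, equals $s^{-2}Q(s\lambda+\sigma)$ for some $s\ne0$ and $\sigma$.*

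*In particular, this holds for almost every physical pencil.*

**Proof:** Let $\mathcal I$ be the variety of tuples $(Q,\lambda_1,\dots,\lambda_4)$ in which $Q$ has simple spectrum and the $\lambda_j$ are distinct eigenvalues of $Q$. It is a finite unramified covering of the set of pencils with simple spectrum. We claim that loops in that set induce every permutation of the $2n$ eigenvalues.

Start from a diagonal pencil with entries $q_i=(\lambda-\alpha_i)(\lambda-\beta_i)$ and $2n$ distinct roots. Varying $q_i$ alone produces the transposition $(\alpha_i\,\beta_i)$.

Next, add a parameter $z$ to $q_{i+1}$, and put $y(\lambda-\beta_i)$ in positions $(i,i+1)$ and $(i+1,i)$. Only three eigenvalues move, namely the roots of

$$(\lambda-\alpha_i)\big(q_{i+1}(\lambda)+z\big)-y^2(\lambda-\beta_i).$$

This polynomial has degree one in $z$, with coprime coefficients, so it is irreducible in $\mathbb C[\lambda,y,z]$. Loops in $(y,z)$ therefore permute $\alpha_i,\alpha_{i+1},\beta_{i+1}$ transitively and fix the other eigenvalues. Together with $(\alpha_{i+1}\,\beta_{i+1})$ they yield $(\alpha_i\,\alpha_{i+1})$. These transpositions generate the symmetric group, which proves the claim.

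Thus $\mathcal I$ is smooth and connected, hence irreducible. Consider its points whose four eigenvectors form a quadruple in $\mathcal U$. This condition does not depend on the scaling of the vectors, and it defines a constructible and Euclidean open set.

That set is also nonempty. Take a solution for some $X\in\mathcal U$ and perturb its pencil to one with simple spectrum. By Theorem 3.3(2), the four eigenvectors move continuously, so the quadruple stays in $\mathcal U$.

The remaining points of $\mathcal I$ therefore form a set of dimension less than $4n-2$, and so do their projections to the space of pencils. For a generic $Q$, all quadruples of eigenvectors for distinct eigenvalues thus lie in $\mathcal U$. Statements (1) and (2) now follow from parts (1) and (3) of Theorem 3.3. □

For light damping, the true class can be recognized from $R$ itself.

**Theorem 5.2** *Let $C,K$ be real matrices of the form (2), with $K$ positive definite and all $d_e\ne0$. Let $f,g$ be real eigenvectors of $K$ for eigenvalues $\omega_1^2\ne\omega_2^2$, where $\omega_1,\omega_2>0$. Assume that $f$ and $g$ have no zero entries and that*

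$$f_{e+1}g_e\ne f_eg_{e+1}\quad(1\le e\le m),\qquad f^TCg\ne0.$$

*Let $(\lambda_1,x^1)$ and $(\lambda_3,x^3)$ be the eigenpairs of $Q_\delta=\lambda^2I+\delta\lambda C+K$ that tend to $(\imath\omega_1,f)$ and $(\imath\omega_2,g)$ as $\delta\to0$. Let $(\lambda_2,x^2)$ and $(\lambda_4,x^4)$ be their respective conjugates.*

*Then $X$ is regular for small $\delta>0$. The eigenvalue of $R$ belonging to $Q_\delta$ tends to*

$$t_*=\Big(\frac{\omega_1-\omega_2}{\omega_1+\omega_2}\Big)^2<1,$$

*and the other $n-2$ eigenvalues are $1+O(\delta)$. Hence the class of $Q_\delta$ is the one given by the dominant eigenvector of $R-I$.*

**Proof:** The eigenvalues of $Q_0$ are simple, so the eigenpairs can be chosen analytic in $\delta$. Let $j\in\{1,2\}$ and $k\in\{3,4\}$. By symmetry, $(x^j)^T\big(Q_\delta(\lambda_j)-Q_\delta(\lambda_k)\big)x^k=0$, that is,

$$(\lambda_j+\lambda_k)(x^j)^Tx^k=-\delta\,(x^j)^TCx^k.$$

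At $\delta=0$ we have $\lambda_j+\lambda_k\ne0$ and $(x^j)^TCx^k=f^TCg\ne0$. So $(x^j)^Tx^k$ has a simple zero there, and by Lemma 2.1 so does $\det T_{jk}$. This proves regularity.

It also shows that $\delta T_{jk}^{-1}$ is analytic at $\delta=0$. Its value there is a multiple of the adjugate of a singular matrix, and so has rank at most one. On the other hand, $T_{12}$ and $T_{34}$ vanish at $\delta=0$.

Substituting $T_{24}=T_{23}+T_{34}$ and $T_{13}=T_{12}+T_{23}$ in (5) gives

$$R-I=T_{14}^{-1}T_{34}T_{23}^{-1}T_{12}=Z+O(\delta),\qquad\operatorname{rank}Z\le1.$$

By Theorem 2.2, the cross ratio of the $\lambda_j$ is an eigenvalue of $R$, and it tends to $t_*$. Thus $Z$ has the nonzero eigenvalue $t_*-1$. Consequently $Z$ is diagonalizable and its other eigenvalues are zero. Continuity of the spectrum and the Bauer–Fike theorem [8] finish the proof. □

When all $d_e>0$, the lowest eigenvector of $K$ has constant sign and the highest alternates in sign [6]. For these two modes, the only condition on $f$ and $g$ that needs checking is $f^TCg\ne0$.

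## 6 A Numerical Example

The numbers in this example are exact. Let $n=3$ and

$$x^1=(2\imath,\,1,\,2\imath)^T,\qquad x^3=(3\imath,\,1,\,-6\imath)^T,\qquad x^2=\overline{x^1},\qquad x^4=\overline{x^3}.$$

These data are regular, and

$$R=\frac1{625}\begin{bmatrix}17&-96\\30&-190\end{bmatrix}^2.$$

The eigenvalues of $R$ are $49$ and $4/625$, with eigenvectors $(1,2)^T$ and $(32,5)^T$. Both classes are physical. The first contains

$$C=\begin{bmatrix}22&-7&0\\-7&22&-14\\0&-14&22\end{bmatrix},\qquad K=\begin{bmatrix}223&-77&0\\-77&769&-154\\0&-154&181\end{bmatrix},$$

with $\lambda_1=-11-12\imath$ and $\lambda_3=-11+9\imath$. The second contains

$$C=\begin{bmatrix}50&-16&0\\-16&50&-2.5\\0&-2.5&50\end{bmatrix},\qquad K=\begin{bmatrix}682.96&-400&0\\-400&475.96&-62.5\\0&-62.5&651.91\end{bmatrix},$$

with $\lambda_1=-25+4.6\imath$ and $\lambda_3=-25+5.4\imath$.

The two chains share both complex mode shapes. Yet $x^1$ oscillates faster than $x^3$ in the first chain and more slowly in the second. By Theorem 2.2, every solution for these data is equivalent to one of the two.

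## 7 Concluding Remarks

Four generic vectors are mode shapes of exactly $n-1$ classes of complex monic symmetric tridiagonal quadratic pencils. One eigenvalue problem of order $n-1$ produces all of them, and for self-conjugate data Theorem 4.1 decides which are physical. Once a class has been chosen, the values of any two of the $\lambda_j$ remove the affine freedom. For a real chain, one nonreal eigenvalue is therefore enough.

Our results concern exact data and known masses. We have not studied the sensitivity of (8) to measurement noise. It would also be interesting to find the corresponding count for pencils of larger bandwidth, where the reduction to four subspaces no longer applies.

## References

[1] Z.-J. Bai, *Symmetric tridiagonal inverse quadratic eigenvalue problems with partial eigendata*, Inverse Problems, 24 (2008), 015005.

[2] Z.-J. Bai, *Constructing the physical parameters of a damped vibrating system from eigendata*, Linear Algebra Appl., 428 (2008), pp. 642–656.

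[3] S. Burak and Y. M. Ram, *The construction of physical parameters from modal data*, Mechanical Systems and Signal Processing, 15 (2001), pp. 3–10.

[4] M. T. Chu, N. Del Buono, and B. Yu, *Structured quadratic inverse eigenvalue problem, I. Serially linked systems*, SIAM J. Sci. Comput., 29 (2007), pp. 2668–2685.

[5] L. M. Fehér and Á. K. Matszangosz, *Real solutions of a problem in enumerative geometry*, arXiv:1401.4638.

[6] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.

[7] G. M. L. Gladwell, *Inverse Problems in Vibration*, Kluwer Academic Publishers, 2004.

[8] G. H. Golub and C. F. Van Loan, *Matrix Computations*, Johns Hopkins University Press, 1996.

[9] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer-Verlag, 1976.

[10] B. Parlett, F. M. Dopico, and C. Ferreira, *The inverse eigenvector problem for real tridiagonal matrices*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 577–597.

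[11] S. Rakshit and S. R. Khare, *Solution of the linearly structured partial polynomial inverse eigenvalue problem*, arXiv:1904.10339.

[12] Y. M. Ram and S. Elhay, *An inverse eigenvalue problem for the symmetric tridiagonal quadratic pencil with application to damped oscillatory systems*, SIAM J. Appl. Math., 56 (1996), pp. 232–244.

[13] F. Sottile, *Explicit enumerative geometry for the real Grassmannian of lines in projective space*, arXiv:alg-geom/9510017.
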